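# A Disjoint-Path Criterion for Smooth Cross Maps in Chaotic Networks of Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-mapping methods infer dynamical drivers by asking whether some readings of a deterministic system are functions of others. Cummins, Gedeon, and Spendlove showed that, for fully resolved systems and generic observations, continuous maps between delay reconstructions reveal the transitive closure of the interaction graph. We determine exactly which smooth cross maps exist, for a residual and prevalent set of $C^\infty$ maps with a given interaction graph. We assume that the root components of the graph are aperiodic. We also assume that the data follow a compactly supported ergodic measure with positive entropy on each root and with as many finite Lyapunov exponents as the graph permits. Then a reading is a smooth function of a finite set of readings, on a set of positive measure, if and only if adding it to that set does not increase the number of disjoint paths arriving from the remote past. No resolution or embedding hypothesis is needed. If the graph has a cycle cover, as the graph of every diffeomorphism does, the whole interaction graph is recovered, including self-loops and edges inside strongly connected components. For the other graphs we characterize the edges that are recovered. No fixed finite degree of smoothness suffices for all systems.

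**Key words.** state space reconstruction, convergent cross-mapping, interaction graph, prevalence, entropy, disjoint paths

**AMS subject classifications.** 37C20, 37M10, 37A35, 05C20

## 1. Introduction

In ecology, physiology, and climate science one can often record many interacting quantities without being able to intervene on any of them. The network of interactions must then be read from the time series. Granger's test [6] asks whether the past of $x$ improves the prediction of $y$. In a deterministic system this can be uninformative, because by the embedding theorems of Takens [20] and Sauer, Yorke, and Casdagli [17] the past of $y$ may already determine $x$. Sugihara et al. [19] made this fact the basis of a test: a *cross map* from delayed readings of $y$ to $x$ is taken as evidence that $x$ drives $y$.

Cummins, Gedeon, and Spendlove [4] supplied a theory for this test. Their main results [4, Theorems 3.11, 3.13, 4.6, and 4.8] say that continuous surjections between delay reconstructions reproduce the transitive closure of the interaction graph, without its self-loops. They regard this as the limit of reconstruction methods.

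Their theorems assume that each observation reconstructs its upstream subsystem, and that the system is *fully resolved*, which postulates that unwanted continuous maps are absent. The second assumption fails when a response synchronizes with its driver. Its manifold version also fails whenever the invariant manifold is connected and two upper sets are incomparable. Indeed, by the Hahn–Mazurkiewicz theorem, one of any two compact connected manifolds maps continuously onto the other.

In this paper we replace continuous cross maps by smooth, locally valid ones, and we determine all of them. We treat typical smooth maps with a given graph, invertible or not. We assume that the root components are aperiodic and have positive entropy, and that no more Lyapunov exponents equal $-\infty$ than the graph forces. Theorem 3.5 shows that a smooth cross map from an arbitrary finite set of readings to another reading exists exactly when two counts of disjoint paths agree. The attractor may be nonhyperbolic, of small dimension, or synchronized.

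For graphs with a cycle cover, the criterion gives the transitive closure without either assumption of [4] (Corollary 3.6). Applied to several variables at once, it gives the interaction graph itself. Theorem 3.7 proves this and identifies the recoverable edges when there is no cycle cover. We do not treat flows or roots of zero entropy, both of which are allowed in [4].

Several earlier lines of work are close to ours. Deyle and Sugihara [5] proved embedding theorems for mixed sets of delayed observations. Joly [11] studied observation from one cell for generic vector fields with a fixed graph, and Berry and Sauer [1] described bottlenecks that obstruct reconstruction. Partial cross mapping [13] is a numerical test for direct links, and the method of [3] uses derivatives of cross maps. Shumaylov et al. [18] proved that one trajectory determines an analytic vector field on $\mathbb R^n$ that is chaotic on an attractor of dimension greater than $n-1$.

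The link between generic rank and disjoint paths is classical in matroid theory and in structured linear systems [15, 14, 22]. It describes dependence on open sets of states. What has to be proved here is that a thin invariant set satisfies no additional smooth relations, although the only perturbations available are those that respect the graph.

Section 2 introduces the path rank and cross maps. Section 3 proves the criterion and gives the recovery algorithm. Section 4 contains examples and shows why several hypotheses are needed, and section 5 is a short discussion. The two genericity results used in section 3 are proved in the appendix.

## 2. Graphs and cross maps

### 2.1. Preliminaries

Let $G$ be a directed graph on $V=\{1,\dots,n\}$, with self-loops allowed. Let $P_i=\{j: j\to i\}$ be the set of parents of $i$. For $P\subset V$ write $x_P=(x_j)_{j\in P}$, and let $|\cdot|$ be the maximum norm.

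Let $\mathcal F$ be the space of $C^\infty$ maps $f:\mathbb R^n\to\mathbb R^n$ such that each $f_i$ depends only on $x_{P_i}$. It is a Fréchet space under uniform convergence of all derivatives on compact sets. A Borel set $\mathcal G\subset\mathcal F$ is *prevalent* if there is a random element $\xi\in\mathcal F$ with compactly supported law such that, for every $f^0\in\mathcal F$, almost surely $f^0+\xi\in\mathcal G$. Prevalent sets are dense, and countable intersections of them are prevalent [10]. In particular, a prevalent $G_\delta$ set is residual.

A *root* is a strongly connected component $R$ that receives no edge from outside. Its variables evolve autonomously under a map $f_R$. A root is *aperiodic* if it contains cycles and their lengths have greatest common divisor one. A single self-loop suffices.

A *cycle cover* is a family of vertex-disjoint cycles containing every vertex. Expanding the determinant shows that $G$ has a cycle cover if $\det Df(x)\ne0$ for some $f\in\mathcal F$ and some $x$.

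### 2.2. Unrolled graph

A *reading* is a pair $w=(i,t)$ with $i\in V$ and $t\ge0$ an integer. Its value is $\Phi_w(x)=(f^t(x))_i$. A finite set $S$ of readings defines the reconstruction map $\Phi_S=(\Phi_w)_{w\in S}$. Delay reconstructions are the case $S=\{i\}\times\{0,\dots,d-1\}$. We write $S+t$ for the shift of $S$ in time, so that $\Phi_{S+t}=\Phi_S\circ f^t$.

**Definition 2.1.** *The unrolled graph has the readings as vertices and an edge $(j,t)\to(i,t+1)$ whenever $j\in P_i$. Let $c(S)$ be the largest number of vertex-disjoint paths from $V\times\{0\}$ to $S$, trivial paths included. The sequence $c(S+t)$ is nonincreasing in $t$, and its limit is the path rank $\operatorname{pr}(S)$. We call $S$ settled if $c(S)=\operatorname{pr}(S)$.*

Every finite set becomes settled after a large shift. Put
$$\rho=\operatorname{pr}(V\times\{0\}),$$
and let $\tau$ be the least time for which $V\times\{\tau\}$ is settled. We have $\rho=n$ exactly when $G$ has a cycle cover, and then $\tau=0$.

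**Lemma 2.2.** *For every $f\in\mathcal F$, the rank of $D\Phi_S$ is at most $c(S)$ everywhere. In particular, $\operatorname{rank}Df^t\le\rho$ for $t\ge\tau$.*

*Proof.* By Menger's theorem, some set $Z$ of $c(S)$ readings meets every path from $V\times\{0\}$ to $S$. Suppose $Z$ meets every path from $V\times\{0\}$ to a reading $w$. Then either $w\in Z$, or $w$ has positive time and all its parents have the same property. By induction on time, $\Phi_w$ is a smooth function of $\Phi_Z$. ∎

### 2.3. Cross maps

Throughout, $\mu$ is an $f$-invariant ergodic probability measure with compact support.

**Definition 2.3.** *A $C^r$ cross map from $S$ to a reading $w$ is a function $g\in C^r(\mathbb R^S,\mathbb R)$ such that $\Phi_w=g\circ\Phi_S$ on a set of positive $\mu$-measure.*

By invariance of $\mu$, shifting $S$ and $w$ together does not affect this property. If there is no cross map in this sense, then there is none valid on the whole support of $\mu$.

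## 3. The path criterion

We impose one condition on the graph and two on the measure.

- **A1** Every root of $G$ is aperiodic.
- **A2** For every root $R$, the marginal of $\mu$ on $x_R$ has positive entropy under $f_R$.
- **A3** The $\rho$th Lyapunov exponent of $\mu$ is finite. That is, the almost everywhere constant limit of $T^{-1}\log s_\rho(Df^T(x))$ exceeds $-\infty$, where $s_\rho$ is the $\rho$th largest singular value.

By Lemma 2.2, the remaining $n-\rho$ exponents always equal $-\infty$. If $\log|\det Df|$ is integrable, then $\rho=n$ and A3 holds. Thus A3 is automatic for diffeomorphisms.

We assume A1 throughout this section and the appendix. It implies that every vertex has a parent.

### 3.1. Smooth relations on chaotic data

The next two results are proved in the appendix. In the first, the exceptional set of maps does not depend on $\mu$.

**Theorem 3.1.** *There is a prevalent $G_\delta$ set $\mathcal G_1\subset\mathcal F$ with the following property. If $f\in\mathcal G_1$ and $\mu$ satisfies A2 and A3, then there is a finite $r=r(f,\mu)$ such that, for every $F\in C^r(\mathbb R^n,\mathbb R)$,*
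$$D(F\circ f^\tau)=0\quad\text{at $\mu$-almost every zero of }F\circ f^\tau .$$

A matrix has *pattern $G$* if its $(i,j)$ entry vanishes whenever $j\notin P_i$.

**Lemma 3.2.** *Let $\Delta$ be a polynomial in the entries of $m$ matrices that is nonzero at some tuple $(A_0,\dots,A_{m-1})$ of matrices with pattern $G$. Put*
$$\Delta_f(x)=\Delta\big(Df(x),Df(f(x)),\dots,Df(f^{m-1}(x))\big).$$
*The maps $f\in\mathcal F$ for which $\Delta_f$ has no zero of infinite order form a prevalent $G_\delta$ set.*

Let $\mathcal G$ be the intersection of $\mathcal G_1$ with these sets, over all such $\Delta$ with integer coefficients. It is residual and prevalent. Taking $\Delta$ to be a single entry shows that every $f\in\mathcal G$ has interaction graph exactly $G$.

**Corollary 3.3.** *Let $f\in\mathcal G$, let $\mu$ satisfy A2 and A3, and let $F$ be $C^\infty$. Then $\mu$-almost every zero of $F\circ f^\tau$ has infinite order.*

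*Proof.* Put $g=f^\tau$ and $H=F\circ g$. Suppose that the derivatives of $H$ of order at most $q$ vanish at almost every zero of $H$. This is true for $q=0$.

Apply Theorem 3.1 to the partial derivatives of $H$ of order $q$. For almost every $y$ such that $x=g(y)$ is a zero of $H$, the form $D^{q+1}H(x)$ vanishes whenever one argument lies in $\operatorname{im}Dg(y)$.

By Lemma 2.2 and A3, the matrices $Dg(y)$, $Dg(x)$, and $D(g\circ g)(y)$ have rank $\rho$ for almost every $y$. Hence
$$\mathbb R^n=\operatorname{im}Dg(y)\oplus\ker Dg(x),$$
and $g$ has constant rank near $x$. The function $H$ is constant on the fibers of $g$. Since its lower derivatives vanish, $D^{q+1}H(x)$ may be computed in coordinates that straighten those fibers. It therefore also vanishes whenever one argument lies in $\ker Dg(x)$. So $D^{q+1}H(x)=0$, and invariance of $\mu$ completes the induction. ∎

**Proposition 3.4.** *Let $f\in\mathcal G$ and let $\mu$ satisfy A2 and A3. If $S$ is settled, then $\operatorname{rank}D\Phi_S=\operatorname{pr}(S)$ almost everywhere.*

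*Proof.* The upper bound is Lemma 2.2. For the lower bound, take $\operatorname{pr}(S)$ disjoint paths from $V\times\{0\}$ to $S$. Consider the minor of $D\Phi_S$ whose rows are their endpoints and whose columns are their starting points. By the chain rule it has the form $\Delta_f$, where $\Delta$ has integer coefficients.

Let $A_t$ be the zero–one matrix of the edges used by the paths between times $t$ and $t+1$. At these matrices $\Delta=\pm1$. Thus Lemma 3.2 applies to $\Delta_f$, and also to $\Delta_f\circ f^\tau$, which has the same form. If $\Delta_f$ vanished on a set of positive measure, Corollary 3.3 would give a zero of $\Delta_f\circ f^\tau$ of infinite order. This contradicts $f\in\mathcal G$. ∎

### 3.2. Cross maps vs. disjoint paths

We can now prove the main result.

**Theorem 3.5.** *Let $G$ satisfy A1, let $f$ belong to the residual and prevalent set $\mathcal G$, and let $\mu$ satisfy A2 and A3. There is a finite $r=r(f,\mu)$ such that the following hold for every finite set of readings $S$ and every reading $w$.*

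(a) *If $\operatorname{pr}(S\cup\{w\})=\operatorname{pr}(S)$, there are countably many $C^\infty$ cross maps from $S$ to $w$ whose sets of validity together have full measure.*

(b) *If $\operatorname{pr}(S\cup\{w\})>\operatorname{pr}(S)$, there is no $C^r$ cross map from $S$ to $w$.*

*Proof.* After a shift, we may assume that $S$ and $S\cup\{w\}$ are settled.

(a) Let $k$ be the common path rank. At almost every point, Proposition 3.4 gives $k$ components of $\Phi_S$ with independent differentials. Complete them to a local coordinate system. The rank of $D\Phi_{S\cup\{w\}}$ is at most $k$ everywhere, so near this point $\Phi_w$ is a smooth function of those $k$ coordinates alone. A cutoff makes this function global. Countably many such neighborhoods cover a set of full measure.

(b) Take $r$ from Theorem 3.1, and suppose that $g$ is a $C^r$ cross map. Apply that theorem to $F=\Phi_w-g\circ\Phi_S$. On a set of positive measure, $D\Phi_{w+\tau}$ is then a linear combination of the rows of $D\Phi_{S+\tau}$. This contradicts Proposition 3.4. ∎

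*Remark.* The criterion is unchanged if each $x_i$ is recorded through an unknown smooth sensor $\varphi_i(x_i)$ with at most countably many critical points. Part (b) with $S=\emptyset$ shows that the distribution of each reading has no atoms. Hence all the sensors are locally invertible at almost every point.

The first consequence is the counterpart of [4, Theorems 3.11 and 4.6].

**Corollary 3.6.** *In the setting of Theorem 3.5, suppose that $G$ has a cycle cover. Let $O\subset V$ be nonempty, let $U\supset O$ be the set of vertices from which $O$ is reachable, and put $S_d=O\times\{0,\dots,d-1\}$. If $d\ge|U|$, then $\operatorname{pr}(S_d)=|U|$, and there is a $C^\infty$ cross map from $S_d$ to $(j,t)$ if and only if $j\in U$.*

*Proof.* Every path ending at a reading of $U$ stays over $U$, so $\operatorname{pr}(S_d)\le|U|$. The cycle cover lifts to $n$ disjoint infinite paths, which we call tracks. Exactly $|U|$ tracks lie over $U$, and the others avoid $U$.

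Let $d\ge|U|^2$ and $s\ge0$, and let $Z$ be a set of fewer than $|U|$ readings. Some track over $U$ misses $Z$. Branch off this track along a shortest route to $O$ at each of the times $s+k|U|$, for $0\le k<|U|$. These branches occupy disjoint time intervals, so one of them misses $Z$. Thus $Z$ does not separate $V\times\{0\}$ from $S_d+s$. Menger's theorem gives $\operatorname{pr}(S_d)=|U|$.

By Proposition 3.4, path rank is submodular, as matrix rank is. Applying this to $S_{d+1}$ and $S_{d+1}+1$ shows that $\operatorname{pr}(S_d)$ is concave in $d$. It is also integer valued and nondecreasing, so it reaches $|U|$ by $d=|U|$.

If $j\in U$, adding $(j,t)$ leaves the path rank at $|U|$. If $j\notin U$, a track supplies one more disjoint path. Now apply Theorem 3.5. ∎

The other variables need not be measured. For $O=\{i\}$ we get $\operatorname{pr}(S_d)=\min(d,|U|)$. So $|U|$ is the least $d$ for which $d$ consecutive readings of $x_i$ smoothly predict the next one.

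### 3.3. Algorithm

**Algorithm 1.**

1. Start with the graph $RG$ that has vertex set $V$ and no edges.
2. For each ordered pair $(j,i)$, including $j=i$, test whether there is a $C^\infty$ cross map from $(V\setminus\{j\})\times\{0\}$ to $(i,1)$.
3. If there is none, add the edge $j\to i$.

Call a vertex $j$ *essential* if $\operatorname{pr}((V\setminus\{j\})\times\{0\})<\rho$.

**Theorem 3.7.** *In the setting of Theorem 3.5, the following hold.*

1. *The edges of $RG$ are exactly the edges of $G$ that start at an essential vertex. If $j$ is not essential, then $x_j$ is a smooth function of the other variables on each of countably many sets that together have full measure.*
2. *If $G$ has a cycle cover, then $RG=G$.*
3. *Suppose that $G$ has a cycle cover and that the closure of an orbit $x(0),x(1),\dots$ contains $\operatorname{supp}\mu$. Then the interaction graph of every $C^r$ map that generates this sequence contains $G$.*

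*Proof.* 1. Put $S=(V\setminus\{j\})\times\{0\}$ and $w=(i,1)$. If $j\notin P_i$, then $f_i$ is a cross map from $S$ to $w$.

Every path from time zero to $(S\cup\{w\})+t$ meets $V\times\{t\}$, so $\operatorname{pr}(S\cup\{w\})\le\rho$. If $j$ is not essential, Theorem 3.5(a) therefore gives cross maps from $S$ to $w$, and also to $(j,0)$.

Finally, let $j\in P_i$ be essential. For large $t$, any family of $\rho$ disjoint paths to $V\times\{t\}$ contains one ending at $(j,t)$. Extending it to $(i,t+1)$ shows that $\operatorname{pr}(S\cup\{w\})=\rho>\operatorname{pr}(S)$. So there is no $C^r$ cross map from $S$ to $w$.

2. If $\rho=n$, every vertex is essential.

3. Such a map agrees with $f$ on $\operatorname{supp}\mu$ by continuity. If its $i$th component did not depend on some $j\in P_i$, that component would be one of the cross maps just excluded. ∎

## 4. Examples

### 4.1. Open sets of chaotic networks

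Suppose that $G$ satisfies A1 and has a cycle cover. Put $f_i(x)=5x_j(1-x_j)$, where $j$ precedes $i$ in the cover. This map has a uniformly expanding invariant product of Cantor sets. The set persists under small perturbations in $\mathcal F$, together with the binary itinerary of each coordinate. The uniform Bernoulli measure on itineraries satisfies A2 and A3. So for every such graph the hypotheses on $\mu$ can be met on a nonempty open set of maps.

### 4.2. Diamond graph example

Consider the edges $x\to x$, $x\to y$, $x\to z$, $y\to w$, $z\to w$, and $w\to w$. All paths to $(x,t)$, $(y,t)$, and $(z,t)$ pass through $(x,t-1)$. Hence $\rho=2$, and only $w$ is essential. There is a cross map from $y$ to $z$, although neither drives the other.

If $y$ and $z$ are given self-loops, the graph has a cycle cover. That cross map disappears, and Algorithm 1 returns every edge. It also decides whether a shortcut $x\to w$ is present, which the transitive closure cannot do.

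### 4.3. Synchronization

It is known that a strongly contracting response can synchronize differentiably with its driver [9]. This mechanism shows that $r$ must depend on the system.

**Proposition 4.1.** *Let $G$ have vertices $x_1,x_2,y_1,y_2$ and all edges except those from a $y_i$ to an $x_j$. For every finite $r\ge1$ there is a nonempty open set of maps in $\mathcal F$, each having a measure that satisfies A2 and A3 and on whose support $x$ is a $C^r$ function of $y$.*

*Proof.* Let $g$ be a diffeomorphism of $\mathbb R^2$ that has a horseshoe and is the identity outside a compact set. Choose $\varepsilon>0$ with $\varepsilon\operatorname{Lip}(g^{-1})^r<1/2$. In the coordinates $x$ and $u=y-x$, put $f(x,u)=(g(x),\varepsilon u)$.

On a large ball, any nearby element of $\mathcal F$ agrees with a map $(\tilde g(x),\varepsilon u+\eta(x,u))$ in which $\tilde g-g$ and $\eta$ are compactly supported and $C^r$ small. We may regard the base as a torus. The $C^r$ section theorem [8] states that a fiber contraction with constant $k$ over $\tilde g$ has a $C^r$ invariant section if $k\operatorname{Lip}(\tilde g^{-1})^r<1$. Call this section $u=U(x)$.

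The identity $U(\tilde g(x))=\varepsilon U(x)+\eta(x,U(x))$ and its derivative show that $U$ and $DU$ are uniformly small. So $y=x+U(x)$ has a $C^r$ inverse. Lift to this graph an ergodic measure of positive entropy on the horseshoe of $\tilde g$. The Jacobian is nonsingular there, so A3 holds. ∎

In this open set the data are reproduced exactly by a $C^r$ system in which $y$ drives $x$, and the continuity test finds a reversed edge. Theorem 3.7 still recovers the correct graph for the maps in $\mathcal G$.

### 4.4. Roots that are periodic or have zero entropy

Condition A2 cannot simply be dropped. For the measure on an attracting fixed point, all cross maps exist.

Neither can A1. Let $f(x,y)=(g(y),h(x))$ on $\mathbb R^2$, where $g\circ h$ has an expanding Cantor set with an ergodic measure of positive entropy. This holds on an open set of pairs $(g,h)$. Lift the measure to a measure $\mu_0$ on the $f^2$-invariant curve $y=h(x)$. Then $\mu=(\mu_0+f_*\mu_0)/2$ is ergodic and satisfies A2 and A3. Yet $h$ is a cross map from $(x,0)$ to $(y,0)$, while the path rank increases from one to two.

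## 5. Discussion

For typical maps satisfying A1–A3, the graph alone decides which smooth cross maps exist. In this class the transitive closure is not a limit on what the data contain. Under the additional condition of a cycle cover, one typical orbit determines every edge.

The result concerns exact data. It gives no sample size and no tolerance to noise, and Proposition 4.1 suggests that strongly synchronized systems will be hard to resolve in practice. The extension to flows remains open here. Our proof isolates individual values of a variable, whereas a recurrent continuous signal returns to the same values again and again. We also leave open the case in which a root of zero entropy drives a chaotic response.

## Appendix A. Proofs for section 3

### A.1. Zeros of infinite order

We use an argument of increasing codimension in the manner of Tougeron [21].

*Proof of Lemma 3.2.* Having a zero of infinite order in a given compact set is a closed condition on $f$. So the set in the lemma is a $G_\delta$.

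Let $y=(y^0,\dots,y^m)\in(\mathbb R^n)^{m+1}$. The *$q$-multijet* of $g\in\mathcal F$ at $y$ consists of the $q$-jets of each $g_i$ at the distinct points among $y^0_{P_i},\dots,y^{m-1}_{P_i}$. Let $J_q(y)$ be the vector space of these multijets. Let $Z_q(y)\subset J_q(y)$ be defined by two conditions: $g(y^t)=y^{t+1}$ for $t<m$, and all derivatives of $\Delta_g$ of order less than $q$ vanish at $y^0$. By the chain rule, $Z_q(y)$ is algebraic.

Take $\zeta\in Z_q(y)$. Choose points $z^0,\dots,z^m$ whose coordinates are all distinct from one another and from those of $y$. Every $P_i$ is nonempty, so Hermite interpolation gives a polynomial map $g\in\mathcal F$ with multijet $\zeta$ and with
$$g(z^t)=z^{t+1},\qquad Dg(z^t)=A_t\qquad(t<m).$$
Its degree can be bounded in terms of $q$ and $m$ alone. Since $\Delta_g(z^0)\neq0$, the polynomial $\Delta_g$ is nonzero. Its degree is less than some $q'>q$ that is independent of $y$ and $\zeta$. Hence the $q'$-multijet of $g$ is not in $Z_{q'}(y)$.

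Thus the fibers of $Z_{q'}(y)\to Z_q(y)$ are proper algebraic subsets of the fibers of $J_{q'}(y)\to J_q(y)$, and the codimension rises by at least one. Iterating, we find $q$ such that $Z_q(y)$ has codimension greater than $n(m+1)$ for every $y$.

Partition the tuples $y$ according to which equalities $y^s_{P_i}=y^t_{P_i}$ hold. Each of the finitely many classes $Y$ is open in a linear subspace, and over it $J_q(y)$ is a fixed space $J$. The set $Z=\{(y,\zeta):y\in Y,\ \zeta\in Z_q(y)\}$ is semialgebraic, and $\dim Z<\dim J$.

Let $\mathcal P\subset\mathcal F$ be the space of polynomial maps of degree at most a large constant. For any $f^0$, the map that sends $(y,p)$ to $y$ and the multijet of $f^0+p$ is a submersion $Y\times\mathcal P\to Y\times J$. The preimage of $Z$ is therefore a finite union of submanifolds of dimension less than $\dim\mathcal P$. Its projection to $\mathcal P$ is null. These projections contain every $p$ for which $\Delta_{f^0+p}$ has a zero of infinite order. ∎

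### A.2. Random perturbations

The plan for Theorem 3.1 is as follows. Positive entropy provides many orbits that repeatedly meet in very small cells and separate in between. A smooth relation makes each meeting almost algebraic, which imposes more conditions than the initial points can satisfy. We exclude this by a union bound over rounded initial points, in the spirit of Kaloshin and Hunt [12].

The main obstacle is that a perturbation of $f_i$ sees only $x_{P_i}$. We therefore need times at which single coordinates, and not just states, are isolated.

Let $Q_B=[-B,B]^n$. For integers $B\ge1$ and $L\ge2$, let $\mathcal F_{B,L}$ be the closed set of $f\in\mathcal F$ with $|f|,\|Df\|,\|D^2f\|\le L$ on $Q_{B+1}$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. For $\iota=(i,\lambda,z)$ with $i\in V$, an integer $\lambda\ge1$, and $z\in\mathbb Z^{P_i}$, put
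$$\psi_\iota(x)=\prod_{j\in P_i}\psi(2^\lambda x_j-z_j),\qquad \xi=\sum_\iota\omega_\iota\,\lambda^{-\lambda}\,\psi_\iota\, e_i .$$
Here $e_i$ is the $i$th unit vector, and the $\omega_\iota$ are independent and uniform on $[-1,1]$. Each derivative of $\xi$ is bounded uniformly in $x$ and $\omega$, and the law of $\xi$ has compact support in $\mathcal F$.

The *$(i,\lambda)$-bump at $x$* is the one with $z$ nearest to $2^\lambda x_{P_i}$, with ties broken by a fixed rule. It equals $1$ at $x$. It vanishes near every $y$ with $|y_{P_i}-x_{P_i}|\ge2^{1-\lambda}$.

For a large integer $T$ define
$$\ell=\lceil(\log T)^{5/4}\rceil,\qquad K=\lceil(\log T)^{3/4}\rceil,$$
$$\lambda_k=\lceil(\log T)^5\rceil^{k+1},\qquad \sigma_k=2^{2-\lambda_k},\qquad \alpha_k=\lambda_k^{-\lambda_k}\qquad(0\le k\le3K).$$
Asymptotic notation refers to $T\to\infty$ with all other parameters fixed. Since $\lambda_{3K}=T^{o(1)}$, we have
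$$e^{-\sqrt T}\le\alpha_k\le\sigma_k,\qquad \sigma_{k+1}\le\sigma_0\alpha_k,\qquad (TL^\ell)^c\sigma_0\to0\ \text{ for every fixed }c. \tag{1}$$

A *bundle* consists of $N$ orbit segments of length $T$, with initial points $x^1,\dots,x^N$. Its *sites* are the pairs $u=(a,s)$ with $1\le a\le N$ and $0\le s<T$, ordered lexicographically. Write $x(u)=f^s(x^a)$ and $u+t=(a,s+t)$. For $P\subset V$ put
$$d_P(u)=\min_{v<u}|x_P(u)-x_P(v)|,$$
with value $\infty$ at the first site, and write $d_i=d_{\{i\}}$. A site $u$ that is not last in its segment is a *collision* if
$$d_{P_i}(u)\ge\sigma_k\quad\text{and}\quad d_i(u+1)\le\sigma_{k+1}$$
for some $i$ and some $k<3K$.

The next two lemmas estimate the probability that $f=f^0+\xi$ lies in $\mathcal F_{B,L}$ and has a certain kind of bundle in $Q_B$. If this event is nonempty, then $f^0$ has a $C^2$ bound on $Q_{B+1}$ that depends only on $G$ and $L$.

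Precompose $f^0$, coordinate by coordinate, with a fixed smooth function $\mathbb R\to[-B-1,B+1]$ that has bounded derivatives and is the identity on $[-B-\frac12,B+\frac12]$. This changes nothing near $Q_B$. So in both proofs we may assume that, for every $\omega$, the map $f$ is uniformly bounded and satisfies
$$\|Df^t\|,\ \|D^2f^t\|\le e^{\Lambda T}\quad\text{on }\mathbb R^n\qquad(0\le t\le T),$$
where $\Lambda=\Lambda(G,B,L)\ge\log L$. Put $\Gamma=2(5n+4)\Lambda$.

**Lemma A.1.** *Fix $B,L,N$. Let $\mathcal X_T$ be the set of $f\in\mathcal F_{B,L}$ that have a bundle in $Q_B$ with at least $T/(\log T)^3$ collisions. For every $f^0$, we have $\mathbb P(f^0+\xi\in\mathcal X_T)\to0$.*

*Proof.* Round the initial points to a grid of mesh $e^{-(\Lambda+1)T}$. There are $e^{O(T)}$ possible results, and every $x(u)$ moves by at most $e^{-T}$. By (1), each collision becomes a *weak collision*, meaning that $d_{P_i}(u)\ge\sigma_k/2$ and $d_i(u+1)\le2\sigma_{k+1}$ for some $i$ and $k<3K$.

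Fix rounded initial points, a site $u$, and a variable $i$. Let $k<3K$ be least with $d_{P_i}(u)\ge\sigma_k/2$, if there is such a $k$. Select the $(i,\lambda_k)$-bump $\iota$ at $x(u)$.

This bump vanishes at $x(v)$ for all $v<u$. So changing $\omega_\iota$ changes neither the points $x(v)$ with $v\le u$ nor the selected index. By Fubini's theorem, applied for each possible index, $\omega_\iota$ is still uniform given these points and the other coefficients. It enters $x_i(u+1)$ additively, with factor $\alpha_k$.

A weak collision in the variable $i$ requires $x_i(u+1)$ to lie within $2\sigma_{k+1}$ of one of at most $NT$ known numbers. Summing over $i$ and using (1), the conditional probability of a weak collision at $u$ is at most $2nNT\sigma_0$.

Earlier weak collisions are determined by the points $x(v)$ with $v\le u$. Hence the probability of at least $M=\lceil T/(\log T)^3\rceil$ weak collisions is at most
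$$(NT)^M(2nNT\sigma_0)^M\le \exp\big(-\tfrac12T(\log T)^2\big)$$
for large $T$. Now sum over the rounded initial points. ∎

Given integers $m$ and $r$, let $M_r$ be the dimension of the space of polynomials of degree at most $r$ on $\mathbb R^n$, and put $N=2mM_r+1$.

A bundle of $N$ segments is *pinned* if there are times $0=t_0\le t_1\le\dots\le t_m<T$, polynomials $p_1,\dots,p_m$ of degree at most $r$ with coefficients in $[-1,1]$, and $(n+1)N$ distinct pairs $(a,b)$ with the following property. For each pair there are a site $u=(a,s)$ with $t_{b-1}\le s<t_b$ and a variable $i$ such that

- (i) $|x_{P_i}(u)-x_{P_i}(v)|\ge\sigma_{3K}$ for every site $v\ne u$;
- (ii) $|p_b(x(a,t_b))|\le e^{-\Gamma T}$;
- (iii) $|\partial_i(p_b\circ f^{t_b-s-1})(x(u+1))|\ge L^{-T}$.

**Lemma A.2.** *Fix $B,L,m,r$. Let $\mathcal Y_T$ be the set of $f\in\mathcal F_{B,L}$ that have a pinned bundle in $Q_B$. For every $f^0$, we have $\mathbb P(f^0+\xi\in\mathcal Y_T)\to0$.*

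*Proof.* Put $\varepsilon=e^{-\Gamma T}$, $\alpha=\alpha_{3K}$, and $J=(n+1)N$. Round the initial points to mesh $\varepsilon e^{-\Lambda T}$ and the polynomial coefficients to mesh $\varepsilon$. Then (i), (ii), and (iii) hold with right sides $\sigma_{3K}/2$, $O(\varepsilon)$, and $e^{-\Lambda T}/2$, respectively. For (iii) we use that the error is $O(\varepsilon e^{2\Lambda T})$ and that $\Gamma>3\Lambda$.

Fix the rounded data, the times, the selected sites $u_1<\dots<u_J$, their variables $i_c$, and the indices $\iota_c$ of the $(i_c,\lambda_{3K})$-bumps at $x(u_c)$. The number of choices is at most
$$\exp\big((\Gamma+\Lambda)nNT+\Gamma mM_rT+o(T)\big).$$
By (i), the bump $\iota_c$ vanishes near $x(v)$ for all $v\neq u_c$. In particular the indices are distinct. Condition on all coefficients except $w_c=\omega_{\iota_c}$, for $1\le c\le J$. Let $\tilde f$ be the map obtained by setting these $J$ coefficients to zero.

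On the event in question, the bundle satisfies $x(v+1)=\tilde f(x(v))$ at unselected sites, and
$$x(u_c+1)=\tilde f(x(u_c))+\alpha w_ce_{i_c}.$$
Use this recursion to define points $\tilde x(v)$ for all $w\in[-1,1]^J$. Then $\tilde x(u_c)$ depends only on $w_1,\dots,w_{c-1}$. If $u_c=(a,s)$ belongs to the pair $(a,b)$, put
$$H_c(w_c)=p_b\circ\tilde f^{\,t_b-s-1}\big(\tilde f(\tilde x(u_c))+\alpha w_ce_{i_c}\big).$$

No selected site lies strictly between $u_c$ and $(a,t_b)$, and on the event $Df=D\tilde f$ at unselected sites. So the event implies
$$|H_c|\le O(\varepsilon),\qquad |H_c'|\ge\eta:=\alpha e^{-\Lambda T}/2 . \tag{2}$$

For all $w$ we have $|H_c''|=O(e^{2\Lambda T})$. Divide $[-1,1]$ into $O(e^{2\Lambda T}/\eta)$ intervals on each of which $H_c'$ varies by at most $\eta/2$. In each interval, the values of $w_c$ satisfying (2) have measure $O(\varepsilon/\eta)$. Given $w_1,\dots,w_{c-1}$, the probability of (2) is therefore at most $\varepsilon e^{4\Lambda T+o(T)}$.

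Integrate over $w_J,\dots,w_1$ in turn and sum over the choices. The total probability is at most $e^{ET+o(T)}$, where
$$E=(\Gamma+\Lambda)nN+\Gamma mM_r-(n+1)N(\Gamma-4\Lambda)=\Gamma mM_r-\tfrac12N\Gamma=-\tfrac12\Gamma .\qquad∎$$

The sets $\mathcal X_T$ and $\mathcal Y_T$ are closed, because they are defined by nonstrict inequalities with witnesses in compact sets. Define $\mathcal G_1$ to be the set of $f$ such that, for every $(B,L,m,r)$ and with $N=2mM_r+1$,
$$f\notin\mathcal X_T\cup\mathcal Y_T\quad\text{for infinitely many }T.$$
This is a $G_\delta$ set. It is prevalent by Lemmas A.1 and A.2 and Fatou's lemma.

### A.3. Selecting orbits

Let $f\in\mathcal F_{B,L}$ and $\operatorname{supp}\mu\subset Q_B$. Fix a root $R$ whose marginal $\nu$ has entropy $h>0$. The usual Lipschitz bound gives $h\le n\log L$. Put
$$\gamma=\frac h{6n\log L},\qquad \theta=\frac\gamma4,\qquad \kappa=\frac{\theta h}4 .$$

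A site $u$ is a *repeat* if $d_R(u)\le\sigma_0$. It is *novel* if $d_j(u)>\sigma_0$ for some $j\in R$. Cut each segment at the multiples of $\ell$ into *blocks*, and call a block novel if it contains a novel site.

Let $\operatorname{dist}_t(y,y')=\max_{s<t}|f_R^s(y)-f_R^s(y')|$ on $\operatorname{supp}\nu$, and let $\mathcal B_t(y,\varepsilon)$ denote the closed balls of this metric. The Brin–Katok theorem [2] states that, for $\nu$-almost every $y$, the upper and lower limits of $-t^{-1}\log\nu(\mathcal B_t(y,\varepsilon))$ as $t\to\infty$ both increase to $h$ as $\varepsilon\downarrow0$. We combine it with coding by pointers to earlier occurrences, an idea used by Ornstein and Weiss [16].

**Lemma A.3.** *Fix $N$. For large $T$ there is a set $Y_T\subset\operatorname{supp}\mu$ with $\mu(Y_T)\ge3/4$ and the following property. Every measurable $X\subset Y_T$ with $\mu(X)\ge e^{-\kappa T}$ contains the initial points of a bundle with at most $\theta NT$ repeats and at least $\gamma NT/\ell$ novel blocks.*

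*Proof.* Choose $\varepsilon>0$ so that, for all large $T$,
$$\nu(\mathcal B_T(x_R,3\varepsilon))\le e^{-(h-\kappa)T} \tag{3}$$
on a set of measure at least $0.9$. The set
$$W=\{y:\nu(\mathcal B_\ell(y,\varepsilon/2))\ge e^{-(h+\kappa)\ell}\}$$
has measure $1-o(1)$. A maximal $\varepsilon$-separated subset shows that $W$ is covered by at most $e^{(h+\kappa)\ell}$ sets of $\operatorname{dist}_\ell$-diameter at most $2\varepsilon$. All of $\operatorname{supp}\nu$ is covered by $e^{h'\ell}$ such sets, where $h'=n\log L+1$.

Let $Y_T$ consist of the points of $\operatorname{supp}\mu$ that satisfy (3) and have $f_R^s(x_R)\notin W$ for at most $10T(1-\nu(W))=o(T)$ times $s<T$. Markov's inequality gives $\mu(Y_T)\ge3/4$.

We choose the initial points one at a time. With the earlier segments fixed, we bound the measure of two kinds of bad choices in $Y_T$. Each bad point receives a label, in such a way that points with the same label are within $3\varepsilon$ in $\operatorname{dist}_T$. By (3), each label then accounts for measure at most $e^{-(h-\kappa)T}$.

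*More than $\theta T$ repeats.* For an offset $0\le o<\ell$, cut the new segment into pieces at the times congruent to $o$ modulo $\ell$. Assign costs to the pieces as follows.

- A piece starting at a cut that is a repeat costs $0$.
- Any other piece starting at a cut where $x_R\in W$ costs $(h+\kappa)\ell$.
- Each remaining piece costs $h'\ell$.

Averaging over $o$ gives an offset whose total cost is at most $(h+\kappa)(1-\theta)T+o(T)$.

The label records this offset and the type of each piece. For a piece of cost zero, it records an earlier site that witnesses the repeat. For each other piece, it records a covering set containing its initial state. Since $\ell/\log T\to\infty$, the offsets, types, and pointers allow only $e^{o(T)}$ choices. So there are at most $e^{(h+\kappa)(1-\theta)T+o(T)}$ labels.

Compare the $R$-coordinates of two orbits with the same label. On a piece of positive cost they are within $2\varepsilon$. On a piece pointing to an earlier segment they are within $2L^\ell\sigma_0$. On a piece pointing into the new segment, their distance at any time exceeds their distance at some earlier time by at most $2L^\ell\sigma_0$. By induction they stay within $2\varepsilon+2TL^\ell\sigma_0\le3\varepsilon$.

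Since $(h+\kappa)(1-\theta)-(h-\kappa)\le-2\kappa$, these bad points have measure at most $e^{-2\kappa T+o(T)}$.

*Fewer than $\gamma T/\ell$ novel blocks.* The label records which blocks are novel. For each of them it records a cube of side $L^{-3\ell}$ containing the initial value of $x_R$.

Let $u$ be the first site of any other block, and let $j\in R$. Starting at $u$, repeatedly pass to an earlier site where $x_j$ differs by at most $\sigma_0$, until a novel site or an earlier segment is reached. The label records the site reached. The value of $x_j$ there is within $T\sigma_0$ of $x_j(u)$.

The number of labels is at most $\exp(3n\gamma T\log L+o(T))=e^{hT/2+o(T)}$. Two orbits with the same label are within $L^{-2\ell}$ on the novel blocks. Hence they are within $L^\ell(L^{-2\ell}+2T\sigma_0)\le3\varepsilon$ on all blocks. Since $\kappa\le h/6$, these bad points also have measure at most $e^{-2\kappa T+o(T)}$.

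Both bounds are uniform in the earlier segments and are $o(e^{-\kappa T})$. So at each step $X$ contains a point that is bad in neither sense. ∎

### A.4. Isolating single coordinates

Let $C\supset R$ be the set of vertices reachable from $R$. Call a site $u$ *isolated* if it is not among the first $3\ell$ sites of its segment and
$$|x_j(u)-x_j(v)|\ge\sigma_{3K}\qquad\text{for all }j\in C\text{ and all sites }v\ne u .$$

**Lemma A.4.** *Fix $N$ and let $T$ be large. Suppose that a bundle in $Q_B$ has at most $\theta NT$ repeats, at least $\gamma NT/\ell$ novel blocks, and fewer than $T/(\log T)^3$ collisions. Then at least $\gamma NT/(5\ell)$ blocks contain an isolated site.*

*Proof.* By aperiodicity there is $q\ge1$ such that every vertex of $R$ is joined to every vertex of $C$ by walks of all lengths at least $q$. These walks stay in $C$.

*Step 1: separation from the past.* Call a site *lonely* if no other site has $x_R$ within $\sigma_0/2$ of it. A site that is neither lonely nor a repeat lies within $\sigma_0/2$ of a later site, and that site is a repeat. Each repeat is this close to at most one nonrepeat. So at most $2\theta NT$ sites are not lonely, and at most $\gamma NT/(2\ell)$ full blocks contain no lonely site.

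Keep the novel blocks $I$ with the following properties: $I$ is followed in its segment by two full blocks $I'$ and $I''$, the set $I\cup I'$ contains no collision, and $I''$ contains a lonely site. Of these, keep only those whose position has the more frequent parity. At least $(\gamma/4-o(1))NT/\ell$ blocks remain, and the sets $I\cup I'$ are disjoint.

In each remaining block choose a novel site $u_I$, and define its *stretch* to be
$$\{u_I+t:q\le t\le K\}\subset I\cup I'.$$
If $u$ is not a collision and $d_j(u)\ge\sigma_k$ for some $j\in P_i$, then $d_i(u+1)>\sigma_{k+1}$. Induction along walks gives
$$d_i(u)\ge\sigma_K\qquad\text{for all }i\in C\text{ and all }u\text{ in a stretch.} \tag{4}$$

*Step 2: a gap between scales.* The $K$ intervals $[\sigma_{k+2},\sigma_k)$ with $k=K,K+2,\dots,3K-2$ are disjoint. Fix one that contains $d_{P_i}(v)$ for at most $nNT/K$ pairs $(v,i)$.

Call a site $v$ *exceptional* if it occurs in such a pair, is a collision, or is among the first or last $3\ell$ sites of its segment. There are $O(T/K)$ exceptional sites.

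A site $u$ in a stretch is *spoiled* if, for some $i\in C$ and some exceptional $v$, the number $x_i(u)$ is within $\sigma_{k+1}$ of $x_i(v)$ or of $f_i(x(v))$. By (4), each exceptional site spoils at most $2n$ sites.

A stretch without $q$ consecutive unspoiled sites contains at least $K/q-2$ spoiled ones. There are therefore only $O(T/K^2)=o(T/\ell)$ such stretches. It remains to show that the last of any $q$ consecutive unspoiled sites is isolated.

*Step 3: closeness passes to parents.* Put $\delta=NT\sigma_{k+2}$. By (1), $(L+1)\delta\le\sigma_{k+1}$. Let $u$ be an unspoiled site in a stretch, let $i\in C$, and suppose that $|x_i(u)-x_i(v)|\le\delta$. Then $v$ is not exceptional, so $v-1$ is a site. We claim that
$$|x_{P_i}(u-1)-x_{P_i}(v-1)|\le\delta. \tag{5}$$

Starting from $v-1$, pass to an earlier site at $P_i$-distance less than $\sigma_{k+2}$ for as long as this is possible. We end at a site $w$ with
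$$d_{P_i}(w)\ge\sigma_{k+2},\qquad |x_{P_i}(w)-x_{P_i}(v-1)|\le\delta.$$
Then $|f_i(x(w))-x_i(u)|\le(L+1)\delta\le\sigma_{k+1}$, so $w$ is not exceptional. Consequently $w+1$ is a site, $d_{P_i}(w)\ge\sigma_k$, and $d_i(w+1)>\sigma_{k+1}$.

By (4), we also have $d_i(u)>\sigma_{k+1}$. The values $x_i(w+1)$ and $x_i(u)$ are within $\sigma_{k+1}$, so neither site can be later than the other. Thus $w=u-1$, which proves (5).

*Step 4: separation from the future.* Let $u$ be the last of $q$ consecutive unspoiled sites in the stretch of $I$. It is not exceptional, since otherwise it would spoil itself. Suppose that $|x_j(u)-x_j(v)|\le\delta$ for some $j\in C$ and some $v\neq u$.

Apply (5) a total of $q$ times along the walks of length $q$ from $R$ to $j$. This gives $|x_R(u-q)-x_R(v-q)|\le\delta$. The site $v$ is not exceptional, and $x_R$ evolves autonomously. So for $0\le t<3\ell$ the site $v+t$ exists, and
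$$|f_R^t(x_R(u))-x_R(v+t)|\le L^{q+3\ell}\delta\le\sigma_0/2 .$$
The lonely site in $I''$ equals $u+t$ for one of these $t$, which is a contradiction. Since $\delta\ge\sigma_{3K}$, the site $u$ is isolated. ∎

### A.5. Proof of Theorem 3.1

Let $f\in\mathcal G_1$, and let $\mu$ satisfy A2 and A3. Every vertex is reachable from a root. It therefore suffices to fix a root $R$, with $C$ as above, and to find $r$ for which the conclusion holds for the partial derivatives $\partial_j$ with $j\in C$.

*Pulling back tangent vectors.* By Lemma 2.2 and A3, almost everywhere $Df^t$ has rank $\rho$ for all $t\ge\tau$. For $s\ge\tau$ put
$$H_s=\operatorname{im}Df^s(x)=\operatorname{im}Df^\tau(f^{s-\tau}(x)).$$
The derivative of $f$ maps $H_s$ isomorphically onto $H_{s+1}$. It maps the coordinate subspace $\mathbb R^C$ into itself, because no edge leaves $C$. Hence the stationary sequence $\dim(H_s\cap\mathbb R^C)$ is nondecreasing, and so it is almost surely constant. Thus $H_s\cap\mathbb R^C$ is mapped onto $H_{s+1}\cap\mathbb R^C$.

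Let $\tau\le s\le t\le T$. The map $Df^T(x)$ factors through $Df^{t-s}|_{H_s}$. So $s_\rho(Df^T(x))$ is at most $\|Df^s\|\,\|Df^{T-t}\|$ times the least singular value of this restriction, in Euclidean norms. By A3 there is $A>0$ such that, for almost every $x$ and all large $T$, the following holds for all such $s$ and $t$:
$$\text{every }v\in H_t\cap\mathbb R^C\text{ equals }Df^{t-s}(f^s(x))v'\text{ for some }v'\in\mathbb R^C\text{ with }|v'|\le e^{AT}|v|. \tag{6}$$

*Choice of constants.* Choose $B$ with $\operatorname{supp}\mu\subset Q_B$, and then $L>e^A$ with $f\in\mathcal F_{B,L}$. This fixes $\Gamma$, $\gamma$, and $\kappa$. Choose an integer $m\ge15(n+2)/\gamma$, put $c=\kappa/(2nm)$, and choose an integer $r>\max(1,\Gamma/c)$. Put $N=2mM_r+1$. None of these constants depends on $F$.

Suppose that for some $F\in C^r$, $j\in C$, and $\beta>0$, the set
$$E=\{y\in\operatorname{supp}\mu:\ F(f^\tau(y))=0,\ |\partial_j(F\circ f^\tau)(y)|\ge\beta\}$$
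has positive measure. After scaling $F$ and $\beta$, we may assume that the Taylor polynomials of $F$ of degree $r-1$ at points of $Q_B$ have coefficients in $[-1,1]$. Take a large $T$ with $f\notin\mathcal X_T\cup\mathcal Y_T$. We will construct a pinned bundle.

*Choice of the bundle.* By the ergodic theorem, all $x$ outside a set of measure $o(1)$ have times
$$t_b\in[(b-1)T/m,\ bT/m),\qquad t_b\ge\tau,\qquad f^{t_b-\tau}(x)\in E\qquad(1\le b\le m).$$
The points of $Y_T$ that have such times and satisfy (6) form a set of measure at least $1/2$.

Classify these points by the least such times and by the cubes, in a grid of mesh $e^{-cT}$, that contain the points $f^{t_b}(x)$. There are at most $e^{\kappa T/2+o(T)}$ classes, so some class $X$ has measure at least $e^{-\kappa T}$. Lemma A.3 gives a bundle starting in $X$. Since $f\notin\mathcal X_T$, Lemma A.4 shows that at least $\gamma NT/(5\ell)$ of its blocks contain isolated sites.

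Put $t_0=0$ and $t_{m+1}=T$. Each interval $[t_{b-1},t_b)$ meets at most $3T/(m\ell)$ blocks of a given segment. So there are at least $\gamma Nm/15\ge(n+2)N$ pairs $(a,b)$ for which some isolated site $u=(a,s)$ has $t_{b-1}\le s<t_b$. At least $(n+1)N$ of these pairs have $b\le m$.

*The bundle is pinned.* Let $p_b$ be the Taylor polynomial of $F$ of degree $r-1$ at $x(1,t_b)$. Each $x(a,t_b)$ is a zero of $F$ within $e^{-cT}$ of that point. Hence
$$|p_b(x(a,t_b))|=O(e^{-crT})\le e^{-\Gamma T},$$
which is (ii).

The vector $v=Df^\tau(x(a,t_b-\tau))e_j$ lies in $H_{t_b}\cap\mathbb R^C$ and has norm at most $L^\tau$. By the definition of $E$, it satisfies $|Dp_b(x(a,t_b))v|\ge\beta/2$ for large $T$. Pull it back to time $s+1$ by (6), which is allowed because $s\ge3\ell\ge\tau$. We obtain $i\in C$ with
$$|\partial_i(p_b\circ f^{t_b-s-1})(x(u+1))|\ge\frac{\beta e^{-AT}}{2nL^\tau}\ge L^{-T},$$
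which is (iii). Finally, every $i\in C$ has a parent in $C$, so isolation of $u$ gives (i).

Thus $f\in\mathcal Y_T$, a contradiction. ∎
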